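# Online Reinforcement Learning with Linear Advantages and Unrestricted Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce `AdvOnly`, an online algorithm for Markov decision processes in which only the advantage functions are modeled. The advantage function of every policy is assumed to be linear in $d$ known features, and no model is imposed on the state values or the transitions. Without a simulator or a coverage condition, `AdvOnly` has regret $\tilde O(d^{3/2}H^3\sqrt K)$ over $K$ episodes of length $H$. Linear advantages therefore suffice for sample-efficient exploration. In the special case of linear action values, the result also improves the sample complexity of Weisz, György and Szepesvári (2023). When the effects of actions on future features are linear as well, a second algorithm runs in polynomial time and has expected regret $\tilde O(d^{7/4}H^3\sqrt K)$ against adversarial losses. The only loss feedback that either algorithm needs is the total of each episode.

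## 1 Introduction

In many decision problems, the outcome depends on the state in a complicated way while the effect of an action is simple. The course of a patient's disease may be very hard to predict even when a few covariates describe the difference between two treatments. Only such differences, the *advantages*, are needed to choose an action.

This observation is used in several fields. Policy gradient methods fit a linear model to the advantage function (Sutton et al., 2000; Kakade, 2001). In statistics, structural nested mean models parameterize treatment effects and leave the baseline outcome unspecified (Murphy, 2003; Robins, 2004). Semiparametric contextual bandits do the same for a single decision (Greenewald et al., 2017; Krishnamurthy et al., 2018).

Guarantees for exploration over many steps ask for more. They usually need a model of the values or of the dynamics, through which uncertainty is passed backward in time. To our knowledge, the following question has remained open.

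> *If the advantage function of every policy is linear in known features, can a near-optimal policy be learned online from polynomially many episodes?*

Even the special case in which the action values themselves are linear was unresolved until Weisz et al. (2023).

In this paper we answer the question affirmatively with an algorithm called `AdvOnly`. It evaluates each policy as the intercept of a regression across batches of episodes. Every batch either adds a direction to the design or reveals a direction that has almost no effect on any advantage. Each outcome can occur only $\tilde O(dH)$ times.

We make the following contributions.

- We prove that linear advantages alone give regret $\tilde O(d^{3/2}H^3\sqrt K)$, using $\tilde O(dH)$ deterministic policies. The bound does not depend on the numbers of states and actions, and it degrades linearly with the error of the linear model.
- For per-step rewards in $[0,1]$, we obtain an $\varepsilon$-optimal policy in $\tilde O(d^3H^9/\varepsilon^2)$ steps. Weisz et al. (2023) need $\tilde O(d^7H^{11}/\varepsilon^2)$ steps under a stronger assumption.
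- Under one further condition, we give a polynomial-time algorithm with $\sqrt K$ regret against adversarial losses. It covers linear MDPs, and it allows an arbitrary state-dependent term in both the losses and the transitions.

## 2 Problem Setup

This section defines the decision process, the regret and our assumptions.

### 2.1 Markov Decision Processes

The state space is a disjoint union of countable layers $\mathcal X_1,\dots,\mathcal X_H$, from which unreachable states are removed. There are $A\ge2$ actions. An episode starts at $x_1\sim P_0$ and moves by $x_{h+1}\sim P(\cdot|x_h,a_h)$. Both $P_0$ and $P$ are unknown. A policy maps states to distributions over actions.

For a bounded function $\ell$ of state and action, and for $x\in\mathcal X_h$, define
$$Q^\pi(x,a;\ell)=\mathbb E_\pi\Big[\sum_{j\ge h}\ell(x_j,a_j)\,\Big|\,x_h=x,\ a_h=a\Big].$$
Let $V^\pi(x;\ell)=\sum_a\pi(a|x)Q^\pi(x,a;\ell)$ and $J(\pi;\ell)=\mathbb E\,V^\pi(x_1;\ell)$. A *loss* is a nonnegative $\ell$ whose sum along every trajectory is at most one. Its values therefore lie in $[0,1]$.

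### 2.2 Online Learning Problem

Losses $\ell_1,\dots,\ell_K$ are fixed in advance. In episode $k$ the learner runs a policy $\pi_k$, then observes the trajectory and one number $Y\in[0,1]$. Given everything that precedes it, $Y$ has mean $\sum_h\ell_k(x_h,a_h)$. The regret is
$$\mathrm{Reg}=\sum_{k=1}^KJ(\pi_k;\ell_k)-\min_\pi\sum_{k=1}^KJ(\pi;\ell_k).$$
The problem is *stochastic* if all $\ell_k$ are equal, in which case we omit $\ell$ from the notation. Otherwise it is *adversarial*.

The learner knows features $\phi(x,a)\in\mathbb R^d$ with $\|\phi(x,a)-\phi(x,a')\|\le1$, and a number $W\ge1$. Only differences of features matter, so we fix a reference action $a_0$ and normalize $\phi(x,a_0)=0$. We say that $\ell$ has *linear advantages* if, for every policy $\pi$ and step $h$, there is $w_h^\pi$ with $\|w_h^\pi\|\le W$ such that
$$Q^\pi(x,a;\ell)=Q^\pi(x,a_0;\ell)+\langle\phi(x,a),w_h^\pi\rangle\qquad\text{for all }x\in\mathcal X_h\text{ and all }a. \tag{1}$$

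**Assumption 1 (Linear Advantages).** Each $\ell_k$ has linear advantages.

**Assumption 2 (Linear Effects on Features).** For each step $h$ and coordinate $i$, the function $\phi_i(x,a)\mathbf 1\{x\in\mathcal X_h\}$ has linear advantages.

Assumption 1 is the only structural condition in our main result. Assumption 2 is used only for the polynomial-time adversarial algorithm. The baseline $Q^\pi(x,a_0;\ell)$ is unrestricted in both, and a state may contain the entire history.

For example, suppose that on each layer
$$P(\cdot|x,a)=P(\cdot|x,a_0)+\langle\phi(x,a),\psi_h\rangle,\qquad \ell_k(x,a)=\ell_k(x,a_0)+\langle\phi(x,a),\vartheta_{k,h}\rangle,$$
with $\|\int f\,d\psi_h\|\le\sqrt d\,\|f\|_\infty$ and $\|\vartheta_{k,h}\|\le\sqrt d$. Then both assumptions hold with $W=2\sqrt d$. This family contains linear MDPs, after centering and rescaling their features. Its transition kernels can have arbitrarily large rank. Since the baseline losses are arbitrary, a feature map that made the action values linear throughout the family would need dimension at least $|\mathcal X_H|$.

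We write $\|v\|_M^2=v^\top Mv$. The notation $\tilde O$ hides polylogarithmic factors in $d,H,K,W$ and $1/\delta$. For the adversarial algorithm it also hides $\log A$.

## 3 Previous Methods for Linear Function Approximation

### 3.1 Methods that Model Values

There are three relevant lines of work.

The first assumes linear transitions (Jin et al., 2020), or a realizable value class together with low Bellman rank (Jiang et al., 2017). Our learner has neither a transition model nor a value class.

The second assumes that $Q^\pi$ is linear for every $\pi$. Lattimore et al. (2020) treat this case with a simulator, Weisz et al. (2023) solve it online, and Mhammedi (2024) gives an oracle-efficient method. We use two ideas from Weisz et al. (2023). Comparing policies that differ at one step produces further linear functions, and a failure of linear extrapolation exposes a direction nearly orthogonal to the true parameters. Linearity for the optimal policy alone does not suffice, by the exponential lower bound of Weisz et al. (2021).

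The third concerns adversarial linear MDPs. Liu et al. (2024) obtained $\sqrt K$ regret inefficiently. Polynomial-time algorithms were given by Liu et al. (2026), whose method needs only total losses, and by Kulkarni et al. (2026) and Levy et al. (2026). These results assume that both transitions and losses are linear. As in the last two works, our second algorithm groups features into shells built from the preceding period and whitens each shell. It also uses the statewise updates and propagated bonuses of Luo et al. (2021).

### 3.2 Methods that Model Advantages

Structural nested models are estimated from data that already cover the relevant actions (Robins, 2004; Lewis and Syrgkanis, 2021). The analysis of natural policy gradient by Agarwal et al. (2021) likewise needs a covering distribution. Feng et al. (2021) obtain a sample complexity bound for exploration with an advantage critic. They assume that the critic also fits rewards modified by exploration bonuses, and that a class of score functions has small eluder dimension.

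Removing a baseline by randomizing the action is standard in semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018). Lancewicki and Mansour (2025) observed that the total loss can replace the loss-to-go when actions are compared. Our second algorithm uses both facts.

## 4 Proposed Method: `AdvOnly`

We first treat stochastic losses under Assumption 1, and then adversarial losses under both assumptions. All proofs are in Appendix A.

### 4.1 `AdvOnly` for Stochastic Losses

Take a $1/(HK)$-net of the ball of radius $W$ in $\mathbb R^d$, of size at most $(3WHK)^d$. Let $\Pi$ consist of the deterministic policies that minimize $\langle\phi(x,a),w_h\rangle$ on layer $h$, with each $w_h$ in the net and ties broken in a fixed order. Then $\log|\Pi|\le dH\log(3WHK)$.

Put $D=dH+1$. For a trajectory and a policy $\pi\in\Pi$, define vectors in $\mathbb R^D$ by
$$X=\big(1,(\phi(x_h,a_h))_{h\le H}\big),\qquad Z^\pi=\big(1,(\phi(x_h,a_h)-\phi(x_h,\pi(x_h)))_{h\le H}\big),$$
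$$\theta^\pi=\big(J(\pi),(w_h^\pi)_{h\le H}\big).$$
Let $\mathbf e=(1,0,\dots,0)$ and $\lambda=(5WH^{3/2})^{-2}$, so that $\lambda\|\theta^\pi\|^2\le1$. Call a function $\xi$ of an episode a *noise term* if $\mathbb E\exp(t\xi)\le\exp(t^2H^3/2)$ for all real $t$, whichever policy generates the episode.

**Proposition 1 (Regression Identities).** *Under Assumption 1, for all $\pi,\pi'\in\Pi$ there are noise terms $\xi^\pi,\xi^{\pi',\pi}$ and a nonrandom vector $u^{\pi',\pi}$ with $\lambda\|u^{\pi',\pi}\|^2\le1$ such that*
$$Y=\langle Z^\pi,\theta^\pi\rangle+\xi^\pi, \tag{2}$$
$$\langle Z^{\pi'},\theta^\pi\rangle=\langle X,u^{\pi',\pi}\rangle+\xi^{\pi',\pi}. \tag{3}$$

Equation (2) is a pathwise form of the performance difference lemma (Kakade and Langford, 2002), and it also underlies estimation in structural nested models. It makes $J(\pi)$ the intercept of a regression whose design depends on $\pi$. Equation (3) relates all these designs to the single vector $X$.

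The algorithm works in batches. If batch $i$ has $n_i$ episodes, let $[f]_i$ be the sum of $f$ over them divided by $\sqrt{n_i}$. For a failure probability $\delta\in(0,1)$, set
$$m=\lfloor2D\log_2(1+4HK/\lambda)\rfloor+1,\qquad\gamma=4H^3\big(m+\log(2|\Pi|^2/\delta)\big),\qquad\beta=\sqrt{3(1+\gamma)}.$$
Each completed batch $j$ produces a *constraint vector* $v_j$. In batch $i$, `AdvOnly` does the following.

1. **Evaluate.** For every $\pi\in\Pi$, compute
$$C_i=\lambda I+\frac1m\sum_{j<i}v_jv_j^\top,\qquad\Lambda_i^\pi=C_i+\sum_{j<i}[Z^\pi]_j[Z^\pi]_j^\top,$$
$$\widehat J_i(\pi)=\mathbf e^\top(\Lambda_i^\pi)^{-1}\sum_{j<i}[Z^\pi]_j[Y]_j,\qquad s_i(\pi)=\|\mathbf e\|_{(\Lambda_i^\pi)^{-1}}.$$
2. **Act.** Choose $\pi^{(i)}\in\Pi$ minimizing $\widehat J_i(\pi)-\beta s_i(\pi)$. Run it for $n_i=\lceil4m/s_i(\pi^{(i)})^2\rceil$ episodes, stopping if episode $K$ is reached.
3. **Add a constraint.** Let $\Sigma_i=\lambda I+\sum_{j<i}[X]_j[X]_j^\top$. If $\|[X]_i\|_{\Sigma_i^{-1}}>1$, set $v_i=0$. Otherwise set
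$$c_{ij}=[X]_j^\top\Sigma_i^{-1}[X]_i,\qquad v_i=[Z^{\pi^{(i)}}]_i-\sum_{j<i}c_{ij}[Z^{\pi^{(i)}}]_j. \tag{4}$$

Thus every constraint vector enters the regression for every policy as an observation with response zero. The next two propositions show that this ensures progress and keeps the estimates valid.

**Proposition 2 (Number of Batches).** *On every run, fewer than $m$ batches are completed.*

**Proposition 3 (Confidence Intervals).** *Under Assumption 1, with probability at least $1-\delta$, we have $|\widehat J_i(\pi)-J(\pi)|\le\beta s_i(\pi)$ for all batches $i$ and all $\pi\in\Pi$.*

#### 4.1.1 Intuitive Understanding: the Noiseless Case

Suppose that a batch returns exact means, and that we run only policies whose loss is not yet determined by the regression. The new mean of $X$ can lie outside the span of the earlier means at most $D$ times.

Otherwise, some signed combination of the new and earlier batches cancels $X$. Apply the same combination to $Z^{\pi^{(i)}}$ to obtain $v_i$. This vector need not vanish, because the dynamics are not linear. By (3), however, it is orthogonal to every $\theta^\pi$.

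The vector $v_i$ is also new. On the batch of $\pi^{(i)}$ itself we have $Z^{\pi^{(i)}}=\mathbf e$. If $v_i$ lay in the span of the earlier constraints, then $\mathbf e$ would lie in the span of the earlier design, and $J(\pi^{(i)})$ would already have been determined. So this case also occurs at most $D$ times.

### 4.2 `AdvOnly-PO` for Adversarial Losses

Against changing losses we use policy optimization. Episodes are grouped into epochs of length $L$. A sequence of positive numbers, or of measures, is *slowly varying* if consecutive terms are within a factor $e^{1/(4L)}$ of each other. The algorithm relies on the following regression procedure, whose first $L$ observations come from the preceding epoch.

**Proposition 4 (Tracking).** *Let $B,\bar W\ge1$, and let $(g_t,y_t)_{-L<t\le L}$ be adapted, with $\|g_t\|\le1$ and $|y_t|\le B$. Suppose the conditional laws $\mu_t$ of $g_t$ given the past are slowly varying. For $t\ge1$, suppose $\mathbb E[y_t\mid\text{past},g_t]=\langle g_t,w_t\rangle$, where $w_t$ is predictable and $\|w_t\|\le\bar W$. Put $R=B\sqrt{2560\,d\log(16L^2)}$.*

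*A polynomial-time procedure produces a function $b$ with values in $[0,16R]$ at time $0$, and predictable odd functions $\widehat f_t$ with $|\widehat f_t|\le R$. On an event determined at time $0$, of probability at least $1-1/K$, the following hold.*

*(i) For all $t\ge1$, $\mu_t(b)=O(d^3B/L)$ up to polylogarithmic factors in $d,L,K,\bar W$.*

*(ii) Fix $g$ with $\|g\|\le1$ and $|\langle g,w_t\rangle|\le B$ for all $t$. For every slowly varying predictable sequence $c_t>0$,*
$$\mathbb E_0\sum_{t=1}^Lc_t\big(\langle g,w_t\rangle-\widehat f_t(g)-b(g)\big)\le0,$$
*where $\mathbb E_0$ conditions on the history up to time $0$.*

We run one copy for each layer and each epoch after the first, with
$$B=2H,\qquad\bar W=3W^2d^{3/2}H^3K,\qquad L=\lceil d^{5/4}\sqrt K\rceil,\qquad\eta=\frac1{272HLR}.$$
Write $g_x(a',a)=\phi(x,a')-\phi(x,a)$. A state is *flat* if all these differences have norm at most $\epsilon=1/(HWK)$. Using the functions $b$ and $\widehat f_k$ of the layer of $x$ in episode $k$, define
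$$r_k(x,a)=\sum_{a'}\pi_k(a'|x)\,(\widehat f_k+b)\big(g_x(a',a)\big),\qquad\bar b_k(x)=\sum_{a,a'}\pi_k(a|x)\pi_k(a'|x)\,b\big(g_x(a',a)\big).$$

`AdvOnly-PO` starts from the uniform policy. In the first epoch it only collects the vectors $g$ of step 2. Later epochs proceed as follows.

1. **Set the gates.** At the first episode $k_0$ of the epoch, put $\tau(x)=0$ if $x$ is flat, and $\tau(x)=\min\{1,2\bar b_{k_0}(x)\}$ otherwise. A state is *active* if it is not flat and $\tau(x)<1$.
2. **Act.** At $x_h$, draw $a^+,a^-$ independently from $\pi_k(\cdot|x_h)$, draw a fair sign $\sigma_h$, and play $a^{\sigma_h}$. Record $g_{k,h}=g_{x_h}(a^+,a^-)$.
3. **Regress.** After the episode, compute $G_{H+1}=0$ and
$$G_h=\tau(x_h)(H-h+1)+(1-\tau(x_h))G_{h+1}.$$
Give the pair $g_{k,h}$ and $y_{k,h}=2\sigma_h(Y-G_{h+1})$ to the procedure of layer $h$.
4. **Update.** At active states set $\pi_{k+1}(a|x)\propto\pi_k(a|x)e^{\eta r_k(x,a)}$. Leave the policy unchanged elsewhere.

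The variable $G_h\in[0,H-h+1]$ is an exploration bonus. Value-based methods keep bonuses bounded by truncating a value estimate, and we have no such estimate. The gates bound the bonus along each trajectory instead. Suspending the update where $\tau=1$ keeps this compatible with the regret analysis.

In episode $k$, let $Q_k$ and $V_k$ be the values of $\pi_k$ under $\ell_k$. For $x\in\mathcal X_h$, let $U_k(x)=\mathbb E_{\pi_k}[G_h|x_h=x]$ and $F_k(x,a)=\mathbb E_{\pi_k}[G_{h+1}|x_h=x,a_h=a]$.

**Proposition 5 (Linear Regression Targets).** *Under Assumptions 1 and 2, there are predictable vectors $w_{k,h}$ with $\|w_{k,h}\|\le\bar W$ such that*
$$(Q_k-F_k)(x,a')-(Q_k-F_k)(x,a)=\langle g_x(a',a),w_{k,h}\rangle\qquad(x\in\mathcal X_h).$$
*With these vectors, the data of each layer satisfy the hypotheses of Proposition 4.*

## 5 Theoretical Properties

Propositions 2 and 3 give our main result.

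**Theorem 6 (Linear Advantages Suffice).** *In the stochastic problem under Assumption 1, `AdvOnly` uses at most $m=\tilde O(dH)$ deterministic policies. With probability at least $1-\delta$,*
$$\mathrm{Reg}\le4\beta m\sqrt K+m+1=\tilde O\big(d^{3/2}H^3\sqrt K\big).$$

The exponent of $K$ is optimal, since the model contains two-armed bandits. The linear model need not be exact.

**Corollary 7 (Misspecification).** *Suppose that (1) holds for the stochastic loss up to a known error $\zeta$, uniformly over policies, states and actions. With $\gamma$ replaced by $2\gamma+8H^4\zeta^2K$, the regret of `AdvOnly` is $\tilde O(d^{3/2}H^3\sqrt K+dH^3\zeta K)$ with probability at least $1-\delta$.*

Propositions 4 and 5 give the adversarial guarantee.

**Theorem 8 (Adversarial Losses in Polynomial Time).** *Under Assumptions 1 and 2, `AdvOnly-PO` uses $\mathrm{poly}(d,H,A,K,\log W)$ real arithmetic operations and satisfies*
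$$\mathbb E[\mathrm{Reg}]=\tilde O\big(d^{7/4}H^3\sqrt K\big).$$

Finally, we restate Theorem 6 in the normalization of earlier work.

**Corollary 9 (Comparison with Linear Action Values).** *Consider a fixed MDP with per-step rewards in $[0,1]$ and linear advantages. With probability at least $1-\delta$, an $\varepsilon$-optimal policy can be found in $\tilde O(d^3H^9/\varepsilon^2)$ steps of online interaction.*

Linear action values imply linear advantages. Corollary 9 therefore both extends and improves the $\tilde O(d^7H^{11}/\varepsilon^2)$ bound of Weisz et al. (2023).

## 6 Conclusion

We have shown that a linear model for the advantages of all policies is enough for online reinforcement learning with $\sqrt K$ regret. `AdvOnly` never estimates the value of a state. It regresses batch losses on feature differences, and it turns nonlinearity in the dynamics into constraints shared by all policies. When the effects of actions on future features are also linear, `AdvOnly-PO` attains the same rate in $K$ in polynomial time against adversarial losses.

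## A Missing Proofs

### A.1 Proof of Proposition 1

For a policy $\nu$, put $M_1^\nu=V^\nu(x_1)-J(\nu)$ and $M_j^\nu=V^\nu(x_j)-\mathbb E[V^\nu(x_j)|x_{j-1},a_{j-1}]$ for $2\le j\le H$. These are martingale differences whichever policy generates the trajectory. Take $V^\nu$ and $M^\nu$ to be zero at step $H+1$.

We have $\ell(x_j,a_j)+V^\nu(x_{j+1})=Q^\nu(x_j,a_j)+M_{j+1}^\nu$. Induction on $h\le H+1$ then gives
$$\sum_{j<h}\ell(x_j,a_j)+V^\nu(x_h)=J(\nu)+\sum_{j<h}\big(Q^\nu(x_j,a_j)-V^\nu(x_j)\big)+\sum_{j\le h}M_j^\nu. \tag{5}$$

Take $\nu=\pi$ and $h=H+1$, and apply (1). This proves (2) with
$$\xi^\pi=\sum_jM_j^\pi+Y-\sum_j\ell(x_j,a_j).$$
This is a sum of $H+1$ martingale differences, each with conditional range at most one. Since $(H+1)/4\le H^3$, Hoeffding's lemma shows that it is a noise term.

For (3), let $\nu_h$ play $a_0$ before step $h$, follow $\pi'$ at step $h$, and follow $\pi$ afterward. Let $\nu_h^0$ be the same policy except that it plays $a_0$ at step $h$. By (1),
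$$V^{\nu_h}(x_h)-V^{\nu_h^0}(x_h)=\langle\phi(x_h,\pi'(x_h)),w_h^\pi\rangle.$$
Subtract (5) for $\nu_h^0$ from (5) for $\nu_h$. The losses cancel, and both policies play $a_0$ before step $h$. Hence
$$\langle\phi(x_h,\pi'(x_h)),w_h^\pi\rangle=J(\nu_h)-J(\nu_h^0)+\sum_{j<h}\langle\phi(x_j,a_j),w_j^{\nu_h}-w_j^{\nu_h^0}\rangle+\sum_{j\le h}\big(M_j^{\nu_h}-M_j^{\nu_h^0}\big).$$

Summing over $h$ gives $\langle X-Z^{\pi'},\theta^\pi\rangle=\langle X,u'\rangle+\xi'$, where $u'$ is nonrandom and $\|u'\|\le H(1+2W\sqrt H)$. Grouped by $j$, the term $\xi'$ is a sum of $H$ martingale differences, each with conditional range at most $2H$. It is therefore a noise term.

Set $u^{\pi',\pi}=\theta^\pi-u'$ and $\xi^{\pi',\pi}=-\xi'$. Since $\|\theta^\pi\|\le1+W\sqrt H$, we have $\|u^{\pi',\pi}\|\le5WH^{3/2}$. ∎

### A.2 Proof of Proposition 2

We apply determinant doubling (Abbasi-Yadkori et al., 2011) to two matrices. Consider a completed batch $i$. If $\|[X]_i\|_{\Sigma_i^{-1}}>1$, then $\det\Sigma_{i+1}\ge2\det\Sigma_i$.

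Otherwise, let $q_i=[X]_i-\sum_{j<i}c_{ij}[X]_j=\lambda\Sigma_i^{-1}[X]_i$. Expanding $\Sigma_i$ gives
$$\sum_{j<i}c_{ij}^2+\|q_i\|^2/\lambda=\|[X]_i\|^2_{\Sigma_i^{-1}}\le1. \tag{6}$$
Write $\pi=\pi^{(i)}$. In batch $i$ we have $Z^\pi=\mathbf e$, so (4) reads
$$\sqrt{n_i}\,\mathbf e=v_i+\sum_{j<i}c_{ij}[Z^\pi]_j.$$
The last sum has $(\Lambda_i^\pi)^{-1}$-norm at most one, by (6) and $\Lambda_i^\pi\succeq\sum_{j<i}[Z^\pi]_j[Z^\pi]_j^\top$. Since also $\Lambda_i^\pi\succeq C_i$,
$$2\sqrt m\le\sqrt{n_i}\,s_i(\pi)\le\|v_i\|_{C_i^{-1}}+1.$$
Thus $\|v_i\|^2_{C_i^{-1}}\ge m$, and $\det C_{i+1}\ge2\det C_i$.

Both $\|X\|^2$ and $\|Z^\pi\|^2$ are at most $2H$. So $\sum_j\|[X]_j\|^2\le2HK$, and Cauchy–Schwarz with (6) gives $\|v_i\|^2\le4HK$. If $m$ batches were completed, we would have
$$2^m\le\frac{\det\Sigma_{m+1}\,\det C_{m+1}}{\lambda^{2D}}\le(1+4HK/\lambda)^{2D},$$
which contradicts the definition of $m$. ∎

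### A.3 Proof of Proposition 3

Let $\xi$ be a noise term. The policy of batch $i$, its length, and whether it will be completed are all determined when it starts. Set $[\xi]_i=0$ for batches that are not completed. Conditionally on earlier batches, $[\xi]_i$ is sub-Gaussian with variance proxy $H^3$. Hence $\exp([\xi]_i^2/(4H^3))$ has conditional mean at most $\sqrt2$.

By Proposition 2 and Markov's inequality,
$$\mathbb P\Big(\sum_i[\xi]_i^2>\gamma\Big)\le2^{m/2}e^{-\gamma/(4H^3)}\le\frac{\delta}{2|\Pi|^2}.$$
With probability at least $1-\delta$, therefore, $\sum_i[\xi]_i^2\le\gamma$ for all the noise terms of Proposition 1. We work on this event and fix $\pi\in\Pi$.

Suppose $v_i$ is given by (4). Apply (3) with $\pi'=\pi^{(i)}$, and write $u$ and $\xi$ for the resulting vector and noise term. Then
$$\langle v_i,\theta^\pi\rangle=\langle q_i,u\rangle+[\xi]_i-\sum_{j<i}c_{ij}[\xi]_j.$$
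By Cauchy–Schwarz and (6),
$$\langle v_i,\theta^\pi\rangle^2\le2\big(\lambda\|u\|^2+\gamma\big)\le2(1+\gamma).$$

The estimate $\widehat J_i(\pi)$ is the first coordinate of the minimizer $\widehat\theta$ of
$$\mathcal L(\theta)=\sum_{j<i}\big([Y]_j-\langle[Z^\pi]_j,\theta\rangle\big)^2+\lambda\|\theta\|^2+\frac1m\sum_{j<i}\langle v_j,\theta\rangle^2.$$
By (2) and the preceding bound, $\mathcal L(\theta^\pi)\le\gamma+1+2(1+\gamma)=\beta^2$. Consequently
$$\|\widehat\theta-\theta^\pi\|^2_{\Lambda_i^\pi}=\mathcal L(\theta^\pi)-\mathcal L(\widehat\theta)\le\beta^2.$$
Cauchy–Schwarz applied to $\langle\mathbf e,\widehat\theta-\theta^\pi\rangle$ completes the proof. ∎

### A.4 Proof of Proposition 4

We divide the unit ball into shells by repeated outlier removal, in the manner of Dunagan and Vempala (2004), using a scatter equation of the type in Maronna (1976). We then run stochastic gradient descent for each shell. Let $\rho=(8L\bar W)^{-2}$, and let $\mathbb E_t$ condition on the history before round $t\ge1$.

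**Step 1: a concentration event.** Call a symmetric matrix a *grid matrix* if its entries are multiples of $\rho/d$ and its eigenvalues lie in $[\rho,6d]$. Consider all sets $\mathcal R$ obtained from the unit ball by deleting at most $\log_2L$ ellipsoids $\{\|g\|_{\Omega^{-1}}\le1\}$ of grid matrices. Let $\mathcal F$ contain their indicators and the functions
$$f_{\mathcal R,\Omega,v}(g)=\mathbf 1_{\mathcal R}(g)\,\frac{\langle v,\Omega^{-1/2}g\rangle^2}{1+\|g\|^2_{\Omega^{-1}}},$$
where $\Omega$ is a grid matrix and $v$ lies in a $1/L$-net of the unit sphere.

There are at most $(13d^2/\rho)^{d^2}$ grid matrices, and the net can be taken of size at most $(3L)^d$. We can thus fix $\iota\ge\log(2K|\mathcal F|)$ that equals $d^2$ up to logarithmic factors.

For $f$ with values in $[0,1]$, the conditional means of $e^{f(g_t)}$ and $e^{-f(g_t)}$ are at most $e^{2\mu_t(f)}$ and $e^{-\mu_t(f)/2}$. With probability at least $1-1/K$, all $f\in\mathcal F$ therefore satisfy
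$$\sum_{s\le0}f(g_s)\le2\sum_{s\le0}\mu_s(f)+\iota,\qquad\sum_{s\le0}\mu_s(f)\le2\sum_{s\le0}f(g_s)+2\iota.$$
This is the event of the proposition, and we work on it from now on.

Any two of the $\mu_t$ are within a factor of two. Moving $v$ to the net changes $f_{\mathcal R,\Omega,v}$ by at most $2/L$. Hence, for all $t\ge1$ and all unit vectors $v$,
$$L\mu_t(\mathcal R)\le4\sum_{s\le0}\mathbf 1_{\mathcal R}(g_s)+4\iota,\qquad\sum_{s\le0}f_{\mathcal R,\Omega,v}(g_s)\le4L\mu_t(f_{\mathcal R,\Omega,v})+\iota+6. \tag{7}$$

**Step 2: the shells.** Put $n_0=32d(\iota+6)$ and start with $\mathcal R$ equal to the unit ball. Let $n$ be the number of indices $s\le0$ with $g_s\in\mathcal R$. If $n<n_0$, stop. Otherwise define
$$T(\Omega)=\rho I+\frac{4d}{n}\sum_{s\le0:\ g_s\in\mathcal R}\frac{g_sg_s^\top}{1+\|g_s\|^2_{\Omega^{-1}}}.$$

The map $T$ is monotone in the semidefinite order, and $T(5dI)\preceq5dI$. Its iterates from $5dI$ therefore decrease and stay above $\rho I$. Take the first iterate $\Omega'$ with $T(\Omega')\succeq\Omega'/2$. Every earlier iteration at least halves the determinant, so there are at most $d\log_2(5d/\rho)$ of them.

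Since $T(\Omega')\preceq\Omega'$, we have $\operatorname{tr}(\Omega'^{-1}T(\Omega'))\le d$. Each sample outside the ellipsoid of $\Omega'$ contributes more than $2d/n$ to this trace. So at most $n/2$ samples of $\mathcal R$ lie outside.

Round the entries of $\Omega'+\rho I/2$ to the nearest multiples of $\rho/d$. This gives a grid matrix $\Omega$ with $\Omega'\preceq\Omega\preceq\Omega'+\rho I\preceq2\Omega'$. Monotonicity yields
$$T(\Omega)\succeq\Omega/4. \tag{8}$$
Declare $\mathcal R\cap\{\|g\|_{\Omega^{-1}}\le1\}$ a *shell*, with associated triple $(\mathcal R,n,\Omega)$. Delete it from $\mathcal R$ and repeat. Since $n$ at least halves each time, there are at most $\log_2L$ shells.

**Step 3: the outputs.** For a shell with triple $(\mathcal R,n,\Omega)$, put
$$\kappa=\frac{n}{128dL},\qquad\Gamma=8\kappa\rho\,\Omega^{-1},\qquad p_t=\Omega^{-1/2}g_t,\qquad\omega_t=\frac{\mathbf 1_{\mathcal R}(g_t)}{1+\|p_t\|^2}.$$
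Starting from $z_1=0$, update
$$z_{t+1}=z_t+\tfrac12\big[\omega_tp_t(y_t-\langle p_t,z_t\rangle)-\Gamma z_t\big]. \tag{9}$$
For $g$ in the shell, let $\widehat f_t(g)$ be $\langle\Omega^{-1/2}g,z_t\rangle$ clipped to $[-R,R]$, and let $b(g)=24R/(\kappa L)=3072dR/n$. This is at most $16R$ because $n\ge192d$. Outside all shells, set $\widehat f_t=0$ and $b=B$. The shells are symmetric, so $\widehat f_t$ is odd.

Let $N_t=\omega_tp_tp_t^\top+\Gamma$ and $M_t=\mathbb E_tN_t$. Note that $\Gamma\preceq I$ and $N_t\preceq2I$. By (7), (8) and $n\ge n_0$, every unit vector $v$ satisfies
$$\rho\,v^\top\Omega^{-1}v+\frac{16dL}{n}\,\mu_t(f_{\mathcal R,\Omega,v})\ge\frac18.$$
Multiplying by $8\kappa$, and using the first part of (7), we obtain
$$M_t\succeq\kappa I,\qquad\mu_t(\mathcal R)\le5n/L=640d\kappa. \tag{10}$$

Each shell thus contributes $O(dR/L)$ to $\mu_t(b)$. By (7), the remaining set contributes at most $5n_0B/L$. This proves (i). Claim (ii) is immediate outside the shells, so we now fix one shell.

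**Step 4: the iterates are bounded.** From (9), $\omega_t^2\|p_t\|^2\le\omega_t$ and $\Gamma^2\preceq\Gamma$, we get
$$\|z_{t+1}\|^2-\|z_t\|^2\le\tfrac12\omega_ty_t^2-\tfrac12z_t^\top N_tz_t.$$
Let $\alpha=1/(2560dB^2)$ and $\Psi_t=\exp(\alpha\|z_t\|^2)$. If $\alpha\|z_t\|^2<1$, then $\Psi_{t+1}\le e^2$. Otherwise $\Psi_{t+1}\le\Psi_te^{\chi-\chi'}$, where
$$\chi=\tfrac12\alpha B^2\mathbf 1_{\mathcal R}(g_t)\in[0,1],\qquad\chi'=\frac{z_t^\top N_tz_t}{2\|z_t\|^2}\in[0,1].$$
Here $e^{\chi-\chi'}\le1+2\chi-\chi'/2$, and (10) gives $\mathbb E_t[2\chi]\le\kappa/4\le\mathbb E_t[\chi'/2]$.

In both cases $\mathbb E_t\Psi_{t+1}\le\Psi_t+e^2$. Hence $\mathbb E_0\Psi_t\le16L$ for $t\le L+1$. Now $\alpha R^2=\log(16L^2)$, and $ue^{-\alpha u^2}$ is decreasing for $u\ge R$. Together with Jensen's inequality, this gives
$$\mathbb E_0\|z_t\|\le R,\qquad\mathbb E_0\big[\|z_t\|\mathbf 1\{\|z_t\|>R\}\big]\le R/L. \tag{11}$$

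**Step 5: the errors telescope.** Put $u_t=\Omega^{1/2}w_t$. Taking conditional means in (9) gives
$$u_t-z_t=2M_t^{-1}(\mathbb E_tz_{t+1}-z_t)+M_t^{-1}\Gamma u_t. \tag{12}$$
The last term has norm at most $8\sqrt\rho\,\bar W=1/L$.

Fix $g$ in the shell, so that $p=\Omega^{-1/2}g$ has norm at most one. Define the predictable vectors $\varphi_t=c_tM_t^{-1}p$. We have $c_1/2\le c_t\le2c_1$, and consecutive matrices $c_tM_t^{-1}$ are within a factor $e^{1/(2L)}$ in the semidefinite order. Therefore
$$\|\varphi_t\|\le\frac{2c_1}\kappa,\qquad\|\varphi_{t+1}-\varphi_t\|\le\frac{2c_1}{\kappa L}.$$
Summation by parts and (11) yield
$$\mathbb E_0\sum_{t=1}^L\langle\varphi_t,z_{t+1}-z_t\rangle=\mathbb E_0\Big[\langle\varphi_L,z_{L+1}\rangle+\sum_{t=2}^L\langle\varphi_{t-1}-\varphi_t,z_t\rangle\Big]\le\frac{4c_1R}\kappa.$$
Combine this with (12), and bound the effect of clipping by (11). We obtain
$$\mathbb E_0\sum_tc_t\big(\langle g,w_t\rangle-\widehat f_t(g)\big)\le\frac{8c_1R}\kappa+2c_1+2c_1R\le\frac{12c_1R}\kappa.$$
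Since $\sum_tc_t\ge Lc_1/2$, the right side is at most $b(g)\sum_tc_t$. This proves (ii). ∎

### A.5 Proof of Proposition 5

Write $F_k(x,\pi_k)=\sum_a\pi_k(a|x)F_k(x,a)$. For $x\in\mathcal X_h$, the recursion for $G_h$ gives
$$U_k(x)=f(x)+F_k(x,\pi_k),\qquad f(x)=\tau(x)\big(H-h+1-F_k(x,\pi_k)\big). \tag{13}$$
Thus $F_k(x,a)=\sum_{j>h}\mathbb E_{\pi_k}[f(x_j)|x_h=x,a_h=a]$. The function $f$ lies in $[0,H]$ and vanishes at flat states.

At each state that is not flat, choose a coordinate $i(x)$ and actions $\overline a(x),\underline a(x)$ with
$$\Delta(x)=\phi_{i(x)}(x,\overline a(x))-\phi_{i(x)}(x,\underline a(x))\ge\epsilon/\sqrt d.$$
Fix a layer $j>h$ and a coordinate $i$. Consider two policies that agree with $\pi_k$ except at the non-flat states of layer $j$. There the first plays $\underline a(x)$. The second plays $\overline a(x)$ with probability
$$\frac{\epsilon f(x)\mathbf 1\{i(x)=i\}}{\sqrt d\,H\Delta(x)}\le1,$$
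and $\underline a(x)$ otherwise. For the function $\phi_i\mathbf 1_{\mathcal X_j}$, their action values on layer $h$ differ by
$$\frac{\epsilon}{\sqrt d\,H}\,\mathbb E_{\pi_k}\big[f(x_j)\mathbf 1\{i(x_j)=i\}\,\big|\,x_h=x,a_h=a\big].$$

Apply Assumption 2 to both policies and sum over $i$ and $j$. This shows that $F_k(x,a)-F_k(x,a_0)$ is linear in $\phi(x,a)$, with a coefficient of norm at most $2Wd^{3/2}H^2/\epsilon$. Assumption 1 covers $Q_k$, and the two norms add to at most $\bar W$. Choosing the coefficient of least norm makes $w_{k,h}$ predictable.

Next, condition on the history up to $x_h$ and on $a^+,a^-$. The losses before step $h$ do not depend on $\sigma_h$, so they cancel when we average over it. Hence
$$\mathbb E[y_{k,h}\mid\text{history},a^+,a^-]=(Q_k-F_k)(x_h,a^+)-(Q_k-F_k)(x_h,a^-)=\langle g_{k,h},w_{k,h}\rangle.$$
Also $|y_{k,h}|\le2H=B$.

Finally, $|r_k|\le17R$, so an update changes every action probability by a factor of at most $e^{34\eta R}=e^{1/(8HL)}$. The law of $g_{k,h}$ is a nonnegative combination of products of $h+1\le2H$ action probabilities, with fixed coefficients. It is therefore slowly varying. ∎

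### A.6 Proof of Theorem 6

Let $\pi^*$ be optimal at every state. Let $\tilde\pi\in\Pi$ be defined by net points within $1/(HK)$ of the vectors $w_h^{\pi^*}$. By (1), $Q^{\pi^*}(x,\tilde\pi(x))-V^{\pi^*}(x)\le1/(HK)$ at every state. Taking expectations in (5) gives $J(\tilde\pi)\le J(\pi^*)+1/K$.

Write $s_i=s_i(\pi^{(i)})$. On the event of Proposition 3, the choice of $\pi^{(i)}$ gives
$$J(\pi^{(i)})-J(\tilde\pi)\le2\beta s_i. \tag{14}$$
Let $n_i'\le n_i$ be the number of episodes actually played in batch $i$. Then $(n_i'-1)s_i^2\le4m$. The regret of this batch against $\tilde\pi$ is at most
$$1+2\beta s_i(n_i'-1)\le1+4\beta\sqrt{mn_i'}.$$
By Proposition 2, at most $m$ batches are started, and $\sum_in_i'=K$. Cauchy–Schwarz now gives $\mathrm{Reg}\le4\beta m\sqrt K+m+1$. The stated rate follows from $m=\tilde O(dH)$ and $\beta=\tilde O(\sqrt d\,H^2)$. ∎

### A.7 Proof of Corollary 7

In Section A.1, each use of (1) now adds an error of at most $\zeta$. Identities (2) and (3) acquire remainders bounded by $2H\zeta$ and $H^2\zeta$ respectively. Any such remainder $\varrho$ satisfies $\sum_i[\varrho]_i^2\le4H^4\zeta^2K$. On the event of Section A.3, we then have
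$$\sum_i[\xi+\varrho]_i^2\le2\gamma+8H^4\zeta^2K.$$
Proposition 3 therefore holds with the enlarged $\gamma$, for which $\beta=\tilde O(\sqrt d\,H^2+H^2\zeta\sqrt K)$. Proposition 2 does not use (1). Section A.6 is unchanged, except that now $J(\tilde\pi)\le J(\pi^*)+1/K+2H\zeta$. ∎

### A.8 Proof of Theorem 8

Let $\pi^\circ$ equal the best fixed policy, except that it is uniform at flat states. By Assumption 1 and (5), this change costs at most $KHW\epsilon=1$ in total. Let $\mathcal K$ be the set of episodes in complete epochs other than the first. The remaining episodes cost at most $2L$.

For a state $x\in\mathcal X_h$ and an action $a$, define
$$E_k(x,a)=V_k(x)-Q_k(x,a)+F_k(x,a)-U_k(x).$$
We bound this quantity in three cases.

*Flat states.* Here $\tau(x)=0$ and $\pi_k(\cdot|x)=\pi^\circ(\cdot|x)$. By (13), $E_k(x,a)$ has mean zero under $a\sim\pi^\circ(\cdot|x)$.

*States with $\tau(x)=1$.* Here $U_k(x)=H-h+1$, while $F_k\le H-h$ and $V_k-Q_k\le1$. So $E_k(x,a)\le0$.

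*Active states.* Within an epoch, $\bar b_k(x)$ stays within a factor of two of $\bar b_{k_0}(x)$. Since $\widehat f_k$ is odd, (13) gives
$$U_k(x)-F_k(x,\pi_k)\ge\tau(x)\ge\bar b_k(x)=\sum_{a'}\pi_k(a'|x)r_k(x,a').$$
By Proposition 5, therefore,
$$E_k(x,a)\le\Big[\sum_{a'}\pi_k(a'|x)\langle g_x(a',a),w_{k,h}\rangle-r_k(x,a)\Big]+\Big[r_k(x,a)-\sum_{a'}\pi_k(a'|x)r_k(x,a')\Big].$$

Whether $x$ is active is decided at the start of the epoch, and $|\langle g_x(a',a),w_{k,h}\rangle|\le H\le B$. Apply Proposition 4(ii) for each $a'$, with weights $c_k=\pi_k(a'|x)$. On the event of that proposition, the first bracket has nonpositive conditional expected sum over the epoch. The bracket never exceeds $18R$ and the event fails with probability at most $1/K$, so its expected total is at most $18R$.

The sum of the second bracket over active episodes is the regret of exponential weights with gains in $[-17R,17R]$. It is at most $\log A/\eta+\eta K(17R)^2/2$.

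Combining the three cases, every state satisfies
$$\mathbb E\sum_{k\in\mathcal K}\sum_a\pi^\circ(a|x)E_k(x,a)\le\Theta:=\frac{\log A}\eta+\frac{\eta K(17R)^2}2+18R.$$

Average this over the state distribution of $\pi^\circ$, which is nonrandom, and sum over layers. By (5), the terms $V_k-Q_k$ sum to $J(\pi_k;\ell_k)-J(\pi^\circ;\ell_k)$. The terms $F_k-U_k$ telescope to $-\mathbb E_{P_0}U_k(x_1)$. Hence
$$\mathbb E[\mathrm{Reg}]\le1+2L+H\Theta+\sum_{k\in\mathcal K}\mathbb E\,U_k(x_1).$$

We have $G_1\le H\sum_h\tau(x_h)$ and $\tau\le4\bar b_k$. The mean of $\bar b_k(x_h)$ under $\pi_k$ equals the mean of $b(g_{k,h})$. Proposition 4(i), with $b\le16R$ on the failure event, gives
$$\mathbb E\,U_k(x_1)\le\tilde O(d^3H^3/L)+64H^2R/K.$$
Since $R=\tilde O(\sqrt d\,H)$, we conclude that
$$\mathbb E[\mathrm{Reg}]=\tilde O\big(\sqrt d\,H^3L+d^3H^3K/L\big)=\tilde O\big(d^{7/4}H^3\sqrt K\big).$$

For the running time, store all shell matrices and iterates $z_t$. The gate and policy at a visited state depend only on these and on the features of that state. They are recovered by replaying at most $K$ updates, each involving $A^2$ pairs of actions. ∎

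### A.9 Proof of Corollary 9

Convert each reward $r$ to the loss $(1-r)/H$, which preserves linear advantages. Run `AdvOnly` for $K\ge2m$ episodes and return the policy of the longest batch. That batch has at least $K/m$ episodes, so its width satisfies $s_i^2\le8m^2/K$.

By (14), the returned policy has excess loss $O(\beta m/\sqrt K)+1/K$. This is at most $\varepsilon/H$ for some $K=\tilde O(d^3H^8/\varepsilon^2)$, and each episode has $H$ steps. ∎

## B Limitations

`AdvOnly` searches over the exponentially large class $\Pi$, so Theorem 6 settles the statistical question only. We do not know whether polynomial running time, or $\sqrt K$ regret against adversarial losses, is possible under Assumption 1 alone. Theorem 8 bounds the expected regret against losses fixed in advance. We do not claim that the powers of $d$ and $H$ are optimal, or that they improve on methods designed specifically for linear MDPs. The paper contains no experiments.
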